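# A Characterization of In-context Task Retrieval and Learning Curves in the Weak-Signal Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) can become less accurate as demonstrations are added, even for a Bayes-optimal predictor. Earlier analyses exhibit particular shapes, such as U-shaped retrieval risk and early ascent of learning risk. We characterize all possible shapes for regression with Gaussian label noise, a shared input distribution, and any task prior of bounded sub-Gaussian radius, in the limit where each example carries little information.

Normalize the worst-case risk to one. When demonstrations have the pretraining noise level, a function $r:(0,\infty)\to[0,1]$ is a limiting learning curve if and only if $\sqrt t\,(1-r(t))$ is nondecreasing. More generally, for any positive noise level, a finite table of biases, risks and posterior variances is attainable exactly when an explicit graph has no negative cycle. We deduce the jointly attainable risks of the two ICL modes under matched noise, and find the exact exponent of the number of pretraining tasks that a table requires.

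In the Gaussian location model, the table criterion holds at every signal strength. The square-root law also extends, with an explicit error, to weak-signal prediction under log loss. Counterexamples show that it can fail with noiseless labels, task-dependent inputs or strong signals.

## 1 INTRODUCTION

Language models use demonstrations in two ways (Brown et al., 2020; Pan et al., 2023). In *task learning*, the goal is the function that generated the demonstrations. In *task retrieval*, the goal is a pretraining task that the demonstrations only approximate. The manuscript *A Theoretical Analysis of In-context Task Retrieval and Learning* (TRL) studies both modes for a Bayes-optimal predictor with a Gaussian mixture prior. It derives a decaying upper bound for learning and a U-shaped upper bound for retrieval, and it gives an example in which learning risk first rises. Lin & Lee (2024) develop this model and explain the rise by retrieval of a wrong task.

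These results show that Bayesian inference can produce certain curves. They leave open which curves it rules out. Could a suitable prior explain any observed curve? How quickly can correct demonstrations cause harm? Can a predictor that has already learned the demonstrated task return to retrieval?

We answer these questions by treating the prior as arbitrary. Our main setting is noisy regression with shared inputs and tasks within a bounded radius of the demonstrated one. We take the weak-signal limit, in which many examples are needed to tell tasks apart.

Our contributions are the following.

- **A square-root law.** Under matched noise, the normalized learning risk satisfies $R_l\le 1-(1-R_k)\sqrt{k/l}+O(\epsilon^2)$ for all $l\ge k$, where $\epsilon$ is the signal strength. The bound is uniform over priors and dimensions, and the order of its error is optimal (Theorem 2).
- **A necessary and sufficient condition.** We characterize the weak-signal limits of bias, risk and posterior variance at any finite set of prompt lengths, for every budget on the number of tasks (Theorem 3). Linear tasks with Gaussian inputs attain all of them.
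- **The curves of both modes.** Under matched noise, the square-root law is the only restriction on limiting learning curves. We also determine the joint range of learning and retrieval risks, including the exact prompt growth needed to return from learning to retrieval (Corollaries 4–6).

## 2 RELATED WORK

**Explaining ICL via Bayesian Inference** Xie et al. (2022) and Raventós et al. (2023) model ICL as posterior prediction. Arora et al. (2024) derive a parametric family of ICL curves from this view. Wakayama & Suzuki (2025) and Azizian & Hasan (2025) prove risk and concentration bounds. Falck et al. (2024) test a necessary martingale property of Bayesian prediction. We seek conditions on the curves that are both necessary and sufficient.

**Non-monotone Learning Curves** Bayes risk averaged over the correct prior is nonincreasing, but risk at a fixed task can rise (Grünwald & Kotłowski, 2011). Mismatched priors give further examples (Sollich, 2002; Pourkamali & Macris, 2021). Chen et al. (2021) design multiple descent for least squares as features are added. The survey of Loog & Viering (2022) asks how bad non-monotonicity can get. We know of no earlier characterization of the kind proved here.

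**Free Energies and Estimation** Several of our tools are established.

- Verdú (2010) relates mismatched squared error to relative entropy.
- Convexity of Gaussian free energies and the overlap formula for their derivative are standard; see Chu & Raginsky (2026) for a recent treatment. For tasks equidistant from the truth, Theorem 2(b) is a restatement of this convexity.
- Our interpolation is in the spirit of the universality argument of Carmona & Hu (2006).
- Our construction uses the random energy model of Derrida (1981), which Merhav et al. (2010) and Huleihel & Merhav (2013) applied to estimation.
- The negative-cycle formulation follows Rockafellar (1966) and Afriat (1967).

The new steps are a comparison of prompt lengths that includes the bias, and the proof that the resulting inequalities are sufficient.

## 3 PRETRAINING: GENERATIVE MODELS AND THE OPTIMAL PREDICTOR

### 3.1 REGRESSION WITH AN ARBITRARY PRIOR

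**Assumption 1** (Pretraining data). *A task is a measurable function $f$ drawn from a prior $\pi$. Given $f$, examples are independent, with $x_i\sim P$ and $y_i=f(x_i)+\sigma\xi_i$. The noise $\xi_i\sim\mathcal N(0,1)$ is independent of $x_i$, and $P$ is the same for all tasks.*

Let $\pi_k$ be the posterior after $k$ examples. The minimizer of the squared pretraining loss predicts with $\hat f_k=\int f\,d\pi_k$. Norms of functions are $L^2$ norms.

**Assumption 2** (Demonstrations). *At test time, $x_i\sim P$ and $y_i=f^*(x_i)+\kappa\sigma\xi_i$, for a fixed function $f^*$ and a constant $\kappa\ge0$.*

We call the noise *matched* when $\kappa=1$. The prior need not contain $f^*$.

**Assumption 3** (Task radius). *For $\pi$-almost every $f$,*
$$\|f-f^*\|\le\Delta,\qquad \mathbb E\exp\frac{(f(x)-f^*(x))^2}{K^2\Delta^2}\le2 .$$

The *signal strength* is $\epsilon=\Delta/\sigma$. In the *Gaussian linear model*, $f(x)=\langle w,x\rangle$ and $P=\mathcal N(0,I)$. There the first condition implies the second with $K=2$, and we identify $f$ with $w$.

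### 3.2 TWO COMPANION MODELS

**Location model.** A task is a vector $f\in\mathbb R^d$ with $\|f-f^*\|\le\Delta$. A pretraining example is $f+\sigma\xi$, and a demonstration is $f^*+\kappa\sigma\xi$, where $\xi\sim\mathcal N(0,I)$. Again $\epsilon=\Delta/\sigma$. This is the vector form of the warm-up model in TRL.

**Token model.** A task is a density $p_\theta$ on an arbitrary space, and demonstrations are i.i.d. from $p^*$. We assume that for $\pi$-almost every $\theta$,
$$\mathrm{KL}(p^*\|p_\theta)\le\epsilon^2,\qquad \mathbb E_{p^*}\exp\frac{|\log(p_\theta/p^*)|}{K\epsilon}\le2 .$$
The optimal predictor under log loss is $\hat p_k=\int p_\theta\,d\pi_k$.

## 4 ANALYSIS OF THE POSTERIOR ACROSS PROMPT LENGTHS

### 4.1 A COMMON FORM FOR THE POSTERIOR

In all three models, the posterior over tasks $\theta$ given demonstrations $z_1,\dots,z_k$ is
$$d\pi_k\propto e^{H_k}d\pi,\qquad H_k(\theta)=\sum_{i\le k}\Big(h_\theta(z_i)-\tfrac12c_\theta(z_i)\Big),\qquad \mathbb Eh_\theta(z)=0 .$$
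With $g=(f-f^*)/\sigma$, the terms are as follows.

| Model | $h_\theta(z)$ | $c_\theta(z)$ |
|---|---|---|
| Regression | $\kappa\xi g(x)$ | $g(x)^2$ |
| Location | $\kappa\langle\xi,g\rangle$ | $\lVert g\rVert^2$ |
| Token | $\log(p_\theta/p^*)(z)+\mathrm{KL}(p^*\Vert p_\theta)$ | $2\,\mathrm{KL}(p^*\Vert p_\theta)$ |

In each case,
$$\mathbb Ee^{|h_\theta|/b}\le2,\qquad \mathbb Ee^{|c_\theta|/b^2}\le2, \tag{1}$$
where $b$ is a multiple of $\epsilon$ that depends only on $K$ and $\kappa$. For regression, this follows from $|\xi g|/(2K\epsilon)\le\xi^2/4+g^2/(4K^2\epsilon^2)$.

The first two models are *symmetric*: the measure-preserving map $\xi\mapsto-\xi$ negates every $h_\theta$ and fixes every $c_\theta$. Put $\eta=b^4$ for these models and $\eta=b^3$ for the token model.

For a probability measure $\rho$ on tasks, let
$$\mathsf C(\rho)=\int\mathbb Ec_\theta\,d\rho,\qquad \mathsf V(\rho)=\tfrac12\iint\|h_\theta-h_{\theta'}\|^2d\rho\,d\rho .$$
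Let $\bar h_k=\int h_\theta\,d(\mathbb E\pi_k)$, which is a deterministic function. Define
$$\mathsf D_k=-2\,\mathbb E\log\!\int\! e^{H_k}d\pi,\quad \mathsf C_k=\mathbb E\mathsf C(\pi_k),\quad \mathsf V_k=\mathbb E\mathsf V(\pi_k),\quad \mathsf W_k=\mathbb E\!\int\!\|h_\theta-\bar h_k\|^2d\pi_k .$$

### 4.2 COMPARING TWO PROMPT LENGTHS

The following lemma uses the posterior at one length to constrain $\mathsf D$ at other lengths.

**Lemma 1.** *Fix $\Lambda\ge1$ and suppose $b\sqrt\Lambda\le1/6$. The following hold with implied constants that depend only on $\Lambda$.*

*(a) $\mathsf D_{k+1}-\mathsf D_k=\mathsf C_k-\mathsf V_k+O(\eta)$.*

*(b) For integers $1\le q\le k$ and $1\le l\le\Lambda q$, and every $\lambda\in[0,1]$,*
$$\mathsf D_l-\mathsf D_k\le(l-k)\mathsf C_k-2(\sqrt{ql}-k)\mathsf V_k-(k-q)(2\lambda\mathsf V_k-\lambda^2\mathsf W_k)+O\big(\eta(|l-q|+k-q)\big).$$

*(c) If $\pi$ is supported on $M$ tasks, then $k(2\lambda\mathsf V_k-\lambda^2\mathsf W_k)\le2\log M+O(k\eta)$ for every $\lambda\in[0,1]$.*

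The proof is in Appendix B. In part (b), we rescale $q$ of the $k$ examples so that they imitate a prompt of length $l$, and average out the others.

## 5 RISK CURVES OF THE TWO MODES

### 5.1 DEFINITIONS

For regression and location, let $u_k=(\hat f_k-f^*)/\Delta$. Let $f_\alpha$ be the task to be retrieved, and put $v=(f_\alpha-f^*)/\Delta$. Expectations are over the demonstrations.

| Quantity | Definition |
|---|---|
| Learning risk | $R_k=\mathbb E\lVert u_k\rVert^2$ |
| Retrieval risk | $Q_k=\mathbb E\lVert u_k-v\rVert^2$ |
| Squared bias | $B_k=\lVert\mathbb Eu_k\rVert^2$ |
| Risk of a posterior sample | $G_k=\mathbb E\int\lVert f-f^*\rVert^2d\pi_k/\Delta^2$ |

Jensen's inequality gives $0\le B_k\le R_k\le G_k\le1$. Write $V=G-R$ for the expected posterior variance, and put $W=G-B$. Then
$$\mathsf C_k=\epsilon^2G_k,\qquad \mathsf V_k=\kappa^2\epsilon^2V_k,\qquad \mathsf W_k=\kappa^2\epsilon^2W_k. \tag{2}$$
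In the token model, set $R_k=\mathbb E\,\mathrm{KL}(p^*\|\hat p_k)/\epsilon^2\in[0,1]$.

A *weak-signal sequence* is a sequence of regression models with fixed $K$ and $\kappa$ and with $\epsilon\to0$, together with length scales $n\to\infty$. The prior and the dimension may change along the sequence. It has *diversity at most $L$* if its priors are supported on $M$ tasks with $\limsup(\log M)/(n\epsilon^2)\le L$. The value $L=\infty$ allows all priors, including continuous ones.

A *table* is a list $(t_i,B_i,R_i,G_i)_{i\le m}$ with $0<t_1<\dots<t_m$ and $0\le B_i\le R_i\le G_i\le1$. A sequence *attains* the table if, at some lengths $k_i$ with $k_i/n\to t_i$, its values of $(B,R,G)$ converge to the listed values.

### 5.2 THE SQUARE-ROOT LAW

**Theorem 2.** *For all integers $1\le k\le l$,*
$$R_l\le1-(1-R_k)\sqrt{k/l}+\mathrm{err},$$
*where, for a constant $A$ that depends only on $K$:*

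*(a) $\mathrm{err}=A\epsilon^2$ under Assumptions 1–3 with $\kappa=1$;*

*(b) $\mathrm{err}=0$ in the location model with $\kappa=1$, at every signal strength;*

*(c) $\mathrm{err}=A\epsilon$ in the token model.*

The proof is in Appendix C. Up to the error term, halving the gap to the worst-case risk requires four times as many demonstrations.

### 5.3 THE CHARACTERIZATION

To row $i$ of a table, attach the function
$$\psi_i(s)=G_i-\kappa^2\min\big\{W_i,\;V_i\sqrt{t_i/s}\big\},\qquad s>0 .$$
All integrals below are oriented.

**Theorem 3.** *Fix $\kappa>0$ and $L\in[0,\infty]$. A table is attained by a weak-signal sequence of diversity at most $L$ if and only if both of the following hold.*

*(i) There are real numbers $D_1,\dots,D_m$ such that*
$$D_j-D_i\le\int_{t_i}^{t_j}\psi_i(s)\,ds\qquad\text{for all }i,j. \tag{3}$$

*(ii) If $L<\infty$, then $\kappa^2t_iV_i^2\le2LW_i$ for all $i$.*

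*When they hold, Gaussian linear models with finite priors attain the table at $k_i=\lfloor nt_i\rfloor$. Given any vectors $a_i$ with $\|a_i\|^2=B_i$, one can also arrange that $\|\mathbb Eu_{k_i}-a_i\|\to0$.*

*In the location model, the same equivalence holds with $n\to\infty$ and any fixed $\epsilon>0$.*

The proof is in Appendix D. To check (i), give the edge $i\to j$ the weight on the right of (3). Then (i) holds exactly when no directed cycle has negative weight. One direction follows by summing along a cycle, and the other by taking shortest-path distances for the $D_i$.

The construction has one group of tasks for each row. At first the posterior averages over a group, and the errors of its members cancel. Later, label noise singles out a few members and the cancellation is lost. For $\kappa=1$, the risk curve of group $i$ is exactly
$$\psi_i(s)=\max\big\{B_i,\;G_i-(G_i-R_i)\sqrt{t_i/s}\big\}. \tag{4}$$
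Thus retrieval of a wrong task can be driven by noise alone. Together with re-weighting between groups, this mechanism produces every attainable table.

The constructed priors may also contain $f^*$, and $f_\alpha$ if $\|v\|\le1$. By dominated convergence, atoms of sufficiently small weight change finitely many rows by arbitrarily little.

### 5.4 CONSEQUENCES FOR LEARNING AND RETRIEVAL

**Corollary 4** (Learning curves). *Let $\kappa=1$. A function $r:(0,\infty)\to[0,1]$ is the pointwise limit of $t\mapsto R_{\lfloor nt\rfloor}$ along some weak-signal sequence if and only if $\sqrt t\,(1-r(t))$ is nondecreasing.*

*Proof.* Necessity follows from Theorem 2(a).

For sufficiency, consider any table $(t_i,0,r(t_i),1)$. By (4) and the hypothesis, $\psi_1\ge\dots\ge\psi_m$ pointwise. Hence $D_j=\sum_{i<j}\int_{t_i}^{t_{i+1}}\psi_i$ satisfies (3).

Let $T$ be a countable dense set that contains the discontinuities of $r$. Theorem 3 and a diagonal choice give a sequence that converges to $r$ on $T$. For $s<t<s'$ with $s,s'\in T$, Theorem 2(a) places every limit point of $\sqrt t\,(1-R_{\lfloor nt\rfloor})$ between $\sqrt s\,(1-r(s))$ and $\sqrt{s'}\,(1-r(s'))$. This gives convergence at the remaining points, where $r$ is continuous. $\square$

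In particular, a learning curve can drop abruptly and can have any number of peaks. Only its rate of ascent is restricted.

**Corollary 5** (Both modes). *Let $\kappa=1$ and $\|v\|=\delta\in(0,1]$. Put $\gamma_i=(R_i-Q_i+\delta^2)/(2\delta)$. Learning risks $R_i$ and retrieval risks $Q_i$ at times $t_1<\dots<t_m$ are jointly attained by some weak-signal sequence if and only if $\gamma_i^2\le R_i\le1$ for all $i$ and the table $(t_i,\gamma_i^2,R_i,1)$ satisfies condition (i).*

*Proof.* We have $Q_k=R_k-2\langle\mathbb Eu_k,v\rangle+\delta^2$. For sufficiency, apply Theorem 3 with $a_i=\gamma_iv/\delta$.

For necessity, pass to a subsequence along which $B$ and $G$ also converge. Cauchy–Schwarz gives $\gamma_i^2\le B_i\le R_i$. By (4), replacing $(B_i,G_i)$ with $(\gamma_i^2,1)$ can only raise $\psi_i$ to the right of $t_i$ and lower it to the left. So the replacement preserves (3). $\square$

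**Returning from learning to retrieval.** Ask for perfect learning ($R=0$) at time $s$ and perfect retrieval ($Q=0$) at a later time $t$. The cycle condition reads $(\sqrt t-\sqrt s)^2\ge\delta^2(t-s)$. For $\delta<1$, the return is therefore possible exactly when
$$\frac ts\ge\Big(\frac{1+\delta^2}{1-\delta^2}\Big)^2 .$$
The opposite switch, from retrieval to learning, is possible for every $t>s$.

**Retrieval curves need not be U-shaped.** Taking $R_i=\delta^2$ and $D_i=\delta^2t_i$ shows that every finite list of retrieval risks in $[0,4\delta^2]$ is attainable.

**Corollary 6** (Ascent requires many tasks). *Let $\kappa=1$. Every table attained with diversity at most $L<\infty$ satisfies*
$$R_j-R_i\le\sqrt{2L}\,\big(t_i^{-1/2}-t_j^{-1/2}\big)\qquad(i<j).$$
*Equality is attainable when $t_1\ge2L$. For $L=0$, the attainable lists of learning risks are exactly the nonincreasing lists in $[0,1]$.*

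*Proof.* Condition (ii) gives $V_i\sqrt{t_i}\le\sqrt{2L}$. Thus, for $s\in[t_i,t_j]$,
$$\psi_i(s)\le R_i+\sqrt{2L}\,(t_i^{-1/2}-s^{-1/2}),\qquad \psi_j(s)\ge R_j+\sqrt{2L}\,(t_j^{-1/2}-s^{-1/2}).$$
The bound follows because (3) gives $\int_{t_i}^{t_j}(\psi_i-\psi_j)\ge0$.

For equality, take the rows $(t_i,0,1-\sqrt{2L/t_i},1)$, whose functions $\psi_i$ coincide. For a nonincreasing list, take $B_i=R_i=G_i$ and choose the $D_i$ as in Corollary 4. $\square$

## 6 THE ROLE OF THE ASSUMPTIONS

TRL uses noiseless demonstrations and task-dependent input means. Either feature removes the square-root law for the label risk.

**Proposition 7.** *Fix times $0<t_1<\dots<t_m$ and vectors $a_i$ with $\|a_i\|\le1$. In each of the following settings, there are linear models with Gaussian inputs and $\epsilon\to0$ such that $\mathbb E\|u_{\lfloor nt_i\rfloor}-a_i\|^2\to0$ for all $i$:*

*(a) inputs are shared and $\kappa=0$;*

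*(b) $\kappa\ge0$ is arbitrary, and input means may depend on the task.*

*Moreover:*

*(c) Fix $\epsilon>0$ and $\kappa=1$, and let $J=\epsilon^{-2}\log(1+\epsilon^2)-(1+\epsilon^2)^{-1}$. For every $r_0\in(0,J)$, there are Gaussian linear models in which $R_{\lfloor nt\rfloor}$ tends to $0$ for $t<1$ and to $r_0$ for $t>1$.*

The proof is in Appendix E. In settings (a) and (b), the two risks are restricted only by $R\le1$ and the triangle inequality. Since $J=\epsilon^2/2+O(\epsilon^4)$, part (c) shows that the error in Theorem 2(a) has the optimal order as $\epsilon\to0$.

## 7 CONCLUSION

For weak-signal regression with noisy labels, shared inputs and bounded task radius, we have determined what a Bayes-optimal predictor can do at any finite set of prompt lengths. One system of inequalities is necessary for every prior, and finite priors over linear tasks attain all of its solutions.

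The analysis has four limitations. (i) At fixed signal strength, we obtain bounds for regression but no characterization. (ii) Priors with unbounded support are covered only after truncation. (iii) Our constructions use the optimal exponent for the number of tasks, but we do not minimize their dimension. (iv) We analyze the Bayes-optimal predictor and make no claim about trained Transformers.

## REFERENCES

*A Theoretical Analysis of In-context Task Retrieval and Learning* (TRL). Anonymous manuscript.

S. Afriat. The construction of utility functions from expenditure data. *International Economic Review*, 1967.

A. Arora, D. Jurafsky, C. Potts, and N. Goodman. Bayesian scaling laws for in-context learning. arXiv:2410.16531, 2024.

W. Azizian and A. Hasan. How does the pretraining distribution shape in-context learning? A fundamental trade-off. arXiv:2510.01163, 2025.

A. Bovier. *Statistical Mechanics of Disordered Systems*. Cambridge University Press, 2006.

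T. Brown et al. Language models are few-shot learners. *NeurIPS*, 2020.

P. Carmona and Y. Hu. Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

L. Chen, Y. Min, M. Belkin, and A. Karbasi. Multiple descent: Design your own generalization curve. *NeurIPS*, 2021.

Y. Chu and M. Raginsky. Upper and lower bounds on expected soft maxima of Gaussian processes. arXiv:2606.22611, 2026.

B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 1981.

F. Falck, Z. Wang, and C. Holmes. Is in-context learning in large language models Bayesian? A martingale perspective. *ICML*, 2024.

P. Grünwald and W. Kotłowski. Bounds on individual risk for log-loss predictors. *COLT*, 2011.

W. Huleihel and N. Merhav. Analysis of mismatched estimation errors using gradients of partition functions. arXiv:1306.0094, 2013.

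Z. Lin and K. Lee. Dual operating modes of in-context learning. *ICML*, 2024.

M. Loog and T. Viering. A survey of learning curves with bad behavior. arXiv:2211.14061, 2022.

N. Merhav, D. Guo, and S. Shamai. Statistical physics of signal estimation in Gaussian noise. *IEEE Trans. Inf. Theory*, 2010.

J. Pan, T. Gao, H. Chen, and D. Chen. What in-context learning "learns" in-context. *Findings of ACL*, 2023.

F. Pourkamali and N. Macris. Mismatched estimation of rank-one symmetric matrices under Gaussian noise. arXiv:2107.08927, 2021.

A. Raventós, M. Paul, F. Chen, and S. Ganguli. Pretraining task diversity and the emergence of non-Bayesian in-context learning for regression. *NeurIPS*, 2023.

R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.*, 1966.

P. Sollich. Gaussian process regression with mismatched models. *Advances in Neural Information Processing Systems 14*, 2002.

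S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 2010.

T. Wakayama and T. Suzuki. In-context learning is provably Bayesian inference. arXiv:2510.10981, 2025.

S. M. Xie, A. Raghunathan, P. Liang, and T. Ma. An explanation of in-context learning as implicit Bayesian inference. *ICLR*, 2022.

## A PROOF TOOLS

In A.1, A.2 and Appendix B, we assume $b\sqrt\Lambda\le1/6$. Implied constants depend only on $\Lambda$.

### A.1 THE EFFECT OF ONE EXAMPLE

Fix a probability measure $\rho$ on tasks, and draw a fresh example $z$. For $|\beta|\le\sqrt\Lambda$, put $U=\beta h_\theta(z)-\beta^2c_\theta(z)/2$. Let $d\rho_\beta\propto e^Ud\rho$, and write $\langle\cdot\rangle_\beta$ for averages under $\rho_\beta$.

**Lemma 8.** *Uniformly in $\rho$ and $\beta$,*
$$\mathbb E\langle h(z)\rangle_\beta=\beta\big(\mathsf V(\rho)+O(\eta)\big),\qquad \mathbb E\langle c(z)\rangle_\beta=\mathsf C(\rho)+O(\eta),$$
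$$\mathbb E\mathsf V(\rho_\beta)=\mathsf V(\rho)+O(\eta),\qquad \mathbb E\mathsf C(\rho_\beta)=\mathsf C(\rho)+O(\eta).$$

*Proof.* Jensen's inequality gives $d\rho_\beta/d\rho\le\exp(|U|+\langle|U|\rangle_0)$. By (1) and Cauchy–Schwarz, $\mathbb Ee^{3|U|}\le2$ for each task. Hölder's and Jensen's inequalities then give, for each fixed $p$,
$$\mathbb E\langle|h|^p\rangle_\beta\le\big(\mathbb E\langle|h|^{3p}\rangle_0\big)^{1/3}\big(\mathbb E\langle e^{3|U|}\rangle_0\big)^{2/3}=O(b^p).$$
In the same way, $\mathbb E\langle|c|^p\rangle_\beta=O(b^{2p})$.

For $\phi$ that does not depend on $\beta$,
$$\partial_\beta\langle\phi\rangle_\beta=\langle\phi U'\rangle_\beta-\langle\phi\rangle_\beta\langle U'\rangle_\beta,\qquad U'=h-\beta c,\qquad U''=-c .$$
The $j$th derivative is therefore a finite sum of products of averages. Each product contains $\phi$ once, together with $j_1$ factors $U'$ and $j_2$ factors $c$, where $j_1+2j_2=j$. The moment bounds justify differentiation under the expectation.

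By Hölder's inequality, for $j\le3$ the $j$th derivative of $\mathbb E\langle h\rangle_\beta$ is $O(b^{1+j})$. Those of the other three quantities are $O(b^{2+j})$. For $\mathsf V$, apply the argument to $\rho_\beta\otimes\rho_\beta$ and the integrand $\frac12\|h_\theta-h_{\theta'}\|^2\le4b^2$.

At $\beta=0$, the function $\mathbb E\langle h\rangle_\beta$ has value $0$ and derivative $\mathsf V(\rho)$. Taylor's theorem now proves all four claims with $\eta=b^3$. In a symmetric model, this function is odd and the other three are even. The next Taylor coefficient then vanishes, which gives $\eta=b^4$. $\square$

### A.2 REDISTRIBUTING WEIGHT BETWEEN EXAMPLES

For a finite vector $\omega$ with entries in $[0,\Lambda]$, let
$$H_\omega=\sum_i\big(\sqrt{\omega_i}\,h_\theta(z_i)-\omega_ic_\theta(z_i)/2\big),\qquad \mathsf D(\omega)=-2\,\mathbb E\log\int e^{H_\omega}d\pi .$$
Let $d\pi_\omega\propto e^{H_\omega}d\pi$, with averages $\langle\cdot\rangle_\omega$.

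**Lemma 9.** *If $\sum_i\omega_i=\sum_i\omega_i'$, then $|\mathsf D(\omega)-\mathsf D(\omega')|=O(\eta\|\omega-\omega'\|_1)$.*

*Proof.* Let $\omega_i>0$. Condition on all examples except $z_i$, and apply Lemma 8 to the measure obtained by omitting that example. This gives
$$\partial_i\mathsf D(\omega)=\mathbb E\langle c(z_i)\rangle_\omega-\omega_i^{-1/2}\mathbb E\langle h(z_i)\rangle_\omega=\mathbb E\big[\mathsf C(\pi_\omega)-\mathsf V(\pi_\omega)\big]+O(\eta). \tag{5}$$
The leading term does not depend on $i$. It cancels when we integrate along the segment from $\omega$ to $\omega'$. Every coordinate that changes is positive in the interior of that segment. $\square$

### A.3 THE RANDOM ENERGY MODEL

Let $Z_1,\dots,Z_M$ be independent standard Gaussians, with $M$ a power of two. Suppose $N\to\infty$ and $(\log M)/N\to s^2/2$, where $s\ge0$. Then, for $\beta\ge0$,
$$\frac1N\log\Big(\frac1M\sum_le^{\beta\sqrt NZ_l}\Big)\longrightarrow\int_0^\beta\min\{x,s\}\,dx \tag{6}$$
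in probability and in expectation. For $s>0$, this is the free energy of the random energy model after rescaling (Derrida, 1981; Bovier, 2006, Chapter 9). For $s=0$, it follows from $\mathbb E\max_l|Z_l|\le\sqrt{2\log(2M)}$.

Let $p_l\propto e^{\beta\sqrt NZ_l}$ be the normalized weights. The expectation of the left side of (6) is convex in $\beta$. By Gaussian integration by parts, its derivative is $\beta(1-\mathbb E\sum_lp_l^2)$. Derivatives of convex functions converge wherever their limit is differentiable, so for $\beta>0$,
$$1-\mathbb E\sum_lp_l^2\longrightarrow\min\{1,s/\beta\}. \tag{7}$$
By convexity, (6) and (7) also hold along sequences $\beta_N\to\beta$.

## B PROOF OF LEMMA 1

**Part (a).** Raise the weight of example $k+1$ from $0$ to $1$. By the first equality in (5) and Lemma 8, the derivative is $\mathsf C_k-\mathsf V_k+O(\eta)$ throughout.

For the other two parts, write $\langle\cdot\rangle$ for averages under $\pi_k$. Applying Lemma 8 with example $i\le k$ omitted gives
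$$\mathbb E\langle h(z_i)\rangle=\mathsf V_k+O(\eta),\qquad \mathbb E\langle c(z_i)\rangle=\mathsf C_k+O(\eta). \tag{8}$$
Define
$$X_\theta=\lambda(h_\theta-\bar h_k),\qquad Y_\theta(z)=X_\theta(z)-\tfrac12\|X_\theta\|^2 .$$
For fixed $\theta$, the variable $X_\theta(z)$ is centered, and convexity gives $\mathbb Ee^{|X_\theta|/(2b)}\le2$. Its third moment is $O(b^3)$, and is zero in a symmetric model. Taylor expansion yields the first relation below. The second follows from (8) and $\mathbb E\bar h_k(z_i)=0$:
$$\mathbb Ee^{Y_\theta(z)}\le e^{O(\eta)},\qquad \mathbb E\langle Y(z_i)\rangle=\lambda\mathsf V_k-\tfrac12\lambda^2\mathsf W_k+O(\eta). \tag{9}$$

**Part (b).** Let $\beta=\sqrt{l/q}$ and $\mathcal E=\eta(|l-q|+k-q)$. Put
$$\tilde H=\sum_{i\le q}\Big(\beta h_\theta(z_i)-\tfrac12\beta^2c_\theta(z_i)\Big)+\sum_{q<i\le k}Y_\theta(z_i),\qquad I=\mathbb E\log\int e^{\tilde H}d\pi .$$
We bound $I$ from both sides.

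For the upper bound, move the expectation over $z_{q+1},\dots,z_k$ inside the logarithm and use (9). This gives $I\le-\frac12\mathsf D(\omega)+O(\eta(k-q))$, where $\omega$ has $q$ entries equal to $l/q$. After padding with zeros, $\omega$ is within $\ell_1$ distance $2|l-q|$ of the vector with $l$ ones, and the two have the same sum. By Lemma 9,
$$I\le-\tfrac12\mathsf D_l+O(\mathcal E).$$

For the lower bound, Jensen's inequality under $\pi_k$ gives $I\ge-\frac12\mathsf D_k+\mathbb E\langle\tilde H-H_k\rangle$. Here
$$\tilde H-H_k=\sum_{i\le q}\Big((\beta-1)h(z_i)-\tfrac12(\beta^2-1)c(z_i)\Big)+\sum_{q<i\le k}\Big(Y(z_i)-h(z_i)+\tfrac12c(z_i)\Big).$$
Since $q|\beta-1|\le q|\beta^2-1|=|l-q|$, equations (8) and (9) give
$$\mathbb E\langle\tilde H-H_k\rangle=(\sqrt{ql}-k)\mathsf V_k-\tfrac12(l-k)\mathsf C_k+(k-q)\big(\lambda\mathsf V_k-\tfrac12\lambda^2\mathsf W_k\big)+O(\mathcal E).$$
Combining the two bounds proves (b).

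**Part (c).** An average is at most a maximum. Jensen's inequality and (9) therefore give
$$\mathbb E\Big\langle\sum_{i\le k}Y(z_i)\Big\rangle\le\mathbb E\log\sum_\theta e^{\sum_{i\le k}Y_\theta(z_i)}\le\log M+O(k\eta).$$
The second relation in (9) evaluates the left side. $\square$

## C PROOF OF THEOREM 2

For (a) and (c), we may assume $b\le1/12$. Otherwise the claim follows from $R_k,R_l\in[0,1]$ by enlarging $A$.

Put $\mathsf L_k=\mathsf C_k-\mathsf V_k$. Let $\bar c=\epsilon^2$ for regression and location, and $\bar c=2\epsilon^2$ for tokens, so that $\mathsf C_k\le\bar c$. For $l\le4k$, Lemma 1(b) with $q=k$ and $\Lambda=4$ gives
$$\mathsf D_l-\mathsf D_k\le(\sqrt l-\sqrt k)^2\,\bar c+2\sqrt k(\sqrt l-\sqrt k)\mathsf L_k+O(\eta|l-k|).$$
For $k<l\le4k$, add the same inequality with $k$ and $l$ exchanged, and divide by $2(\sqrt l-\sqrt k)$:
$$\sqrt l\,(\bar c-\mathsf L_l)\ge\sqrt k\,(\bar c-\mathsf L_k)-O(\eta\sqrt l). \tag{10}$$
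For larger $l$, chain (10) along $k,4k,16k,\dots,l$. The square roots of these lengths sum to at most $3\sqrt l$, so (10) holds for all $l\ge k$.

For regression with $\kappa=1$, equation (2) gives $\mathsf L_k=\bar cR_k$. Since $\eta=O(\epsilon^4)$, this proves (a).

For tokens, $2\,\mathbb E\,\mathrm{KL}(p^*\|\hat p_k)=\mathsf D_{k+1}-\mathsf D_k$. Lemma 1(a) then gives $\mathsf L_k=\bar cR_k+O(\eta)$. Since $\eta=O(\epsilon^3)$, this proves (c).

In the location model, the law of the posterior depends on $(k,\sigma)$ only through $k/\sigma^2$. Replace $(k,l,\sigma)$ by $(pk,pl,\sqrt p\,\sigma)$ for a large integer $p$. The risks are unchanged, while the error from (10) becomes $O(\epsilon^2/p)$. Letting $p\to\infty$ proves (b). $\square$

## D PROOF OF THEOREM 3

### D.1 NECESSITY

By Lemma 1(a), the numbers $\mathsf D_{k_i}/(n\epsilon^2)$ are bounded. Pass to a subsequence on which they converge to limits $D_i$.

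Fix $i$ and $j$. Write $t=t_i$ and $s=t_j$, and drop the index $i$ from $G,V,W$. Take any $u\in(0,t]$, and apply Lemma 1(b) with $k=k_i$, $l=k_j$, $q/n\to u$ and a fixed $\Lambda>\max\{1,s/u\}$. Dividing by $n\epsilon^2$ and using (2) gives
$$D_j-D_i\le(s-t)G-\kappa^2\Big[2(\sqrt{us}-t)V+(t-u)(2\lambda V-\lambda^2W)\Big].$$
It remains to choose $u$ and $\lambda$ so that the bracket equals $\int_t^s\min\{W,V\sqrt{t/x}\}\,dx$. Recall that $0\le V\le W$.

*Case 1: $V\sqrt{t/s}\le W$.* The minimum is $V\sqrt{t/x}$ everywhere between $s$ and $t$. The integral equals $2(\sqrt{ts}-t)V$, which is the bracket at $u=t$.

*Case 2: $V\sqrt{t/s}>W$.* Then $V>0$. Take $\lambda=V/W$ and $u=s/\lambda^2<t$. The bracket equals $sW-2tV+tV^2/W$. The minimum switches at $x=\lambda^2t\in(s,t]$, so the integral is
$$2tV(\lambda-1)+W(s-\lambda^2t)=sW-2tV+tV^2/W .$$

This proves (i). If $L<\infty$, Lemma 1(c) gives $\kappa^2t(2\lambda V-\lambda^2W)\le2L$. Taking $\lambda=V/W$ proves (ii) when $W>0$. When $W=0$, also $V=0$, and (ii) is trivial.

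For the location model at fixed $\epsilon$, first replace $(n,k_i,\sigma)$ by $(pn,pk_i,\sqrt p\,\sigma)$, with integers $p\to\infty$. This preserves the table and $n\epsilon^2$, and the same argument applies.

### D.2 SUFFICIENCY

Fix vectors $a_i$ with $\|a_i\|^2=B_i$.

**Step 1: make the inequalities strict.** Let $\zeta\in(0,1)$. Replace each $X_i\in\{B_i,R_i,G_i\}$ by $(1-\zeta)X_i+\zeta/(1+t_i)$. Replace $a_i$ by $\big(\sqrt{1-\zeta}\,a_i,\sqrt{\zeta/(1+t_i)}\big)$, and replace $D_i$ by $(1-\zeta)D_i+\zeta\log(1+t_i)$.

Then $\psi_i$ becomes $(1-\zeta)\psi_i+\zeta/(1+t_i)$, and (ii) is preserved. Since $\log(1+t)$ is strictly concave, (3) becomes strict for $i\ne j$. We let $\zeta\to0$ at the end, so we may assume strictness.

**Step 2: define the prior.** Let $N$ be large. If $W_i>0$, put $s_i=\kappa V_i\sqrt{t_i/W_i}$, and choose powers of two $M_i\to\infty$ with $(\log M_i)/N\to s_i^2/2$. If $W_i=0$, put $M_i=1$ and $s_i=0$.

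Choose orthonormal vectors $e_{il}$ that are orthogonal to every $a_j$. Group $i$ consists of the tasks
$$w^*+\Delta\theta_{il},\qquad \theta_{il}=a_i+\sqrt{W_i}\,e_{il},\qquad 1\le l\le M_i .$$
Since $\|\theta_{il}\|^2=G_i\le1$, Assumption 3 holds. The prior is uniform within each group. It gives group $i$ total weight proportional to
$$\exp\Big(-\frac N2\Big[D_i-\int_0^{t_i}\psi_i\Big]\Big).$$
By (ii), the total number of tasks satisfies $\lim(\log M)/N=\max_is_i^2/2\le L$.

**Step 3: let $\epsilon\to0$ with $N$ fixed.** Put $n=\lceil N/\epsilon^2\rceil$ and $k=\lfloor nt\rfloor$. The central limit theorem and the law of large numbers give
$$\epsilon\sum_{q\le k}\xi_qx_q\Rightarrow\sqrt{Nt}\,Z,\qquad \epsilon^2\sum_{q\le k}x_qx_q^\top\to NtI,$$
where $Z\sim\mathcal N(0,I)$. The posterior weights therefore converge in distribution to weights proportional to
$$\pi(\theta)\exp\Big(\kappa\sqrt{Nt}\,\langle Z,\theta\rangle-\tfrac12Nt\|\theta\|^2\Big). \tag{11}$$
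The quantities $\mathbb Eu_k$, $R_k$ and $G_k$ are expectations of bounded continuous functions of the weights. They converge to their values under (11).

**Step 4: identify the dominant group as $N\to\infty$.** Apply (6) to group $i$ with $\beta=\kappa\sqrt{tW_i}$. A change of variables gives
$$\int_0^\beta\min\{x,s_i\}\,dx=\frac{\kappa^2}2\int_0^t\min\big\{W_i,V_i\sqrt{t_i/u}\big\}\,du .$$
The term $\kappa\sqrt{Nt}\,\langle Z,a_i\rangle$ is $o(N)$ in probability. Hence $1/N$ times the logarithm of the unnormalized mass of group $i$ converges in probability to
$$-\frac12\Big[D_i+\int_{t_i}^t\psi_i\Big].$$
At $t=t_j$, strictness in (3) makes $i=j$ the unique maximizer. The posterior mass of group $j$ therefore tends to one in probability.

**Step 5: compute row $j$.** All tasks are bounded, so we may condition the posterior on group $j$. The risk of a posterior sample is then $G_j$. If $W_j=0$, the prediction error is $a_j$, and the row is attained.

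Otherwise, the prediction error is $u=a_j+\sqrt{W_j}\sum_lp_le_{jl}$, with weights $p_l$ as in Appendix A.3. By symmetry $\mathbb Ep_l=1/M_j$, so $\|\mathbb Eu-a_j\|^2=W_j/M_j\to0$. At $t=t_j$ we have $s_j/\beta=V_j/W_j\le1$. Equation (7) gives
$$\mathbb E\|u\|^2=B_j+W_j\,\mathbb E\sum_lp_l^2\longrightarrow B_j+W_j-V_j=R_j .$$

A diagonal choice, taking $\zeta$ small, then $N$ large, then $\epsilon$ small, produces the required sequence.

In the location model at fixed $\epsilon$, put $N=n\epsilon^2$. The posterior after $k$ examples is exactly (11) with $t=k/n$, so Steps 4 and 5 apply directly. $\square$

## E PROOF OF PROPOSITION 7

**Part (a).** Use the construction of Appendix D.2 with $\kappa=0$, $B_i=R_i=\|a_i\|^2$ and $G_i=1$. Then $\psi_i\equiv1$, and $D_i=t_i$ satisfies (3). Steps 1–4 are unchanged. The weights (11) are now uniform within each group, so $\|u-a_j\|^2=W_j/M_j\to0$ on the dominant group.

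**Part (b).** Let test inputs be $\mathcal N(0,I)$, and let $e$ be a unit vector. Task $i$ has coefficient vector $w^*+\Delta a_i$ and input law $\mathcal N(\epsilon\nu_ie,I)$, where
$$\nu_i^2=1-\|a_i\|^2+\frac1{1+t_i}.$$
Put $D(t)=t+\log(1+t)$, so that $\|a_i\|^2+\nu_i^2=D'(t_i)$. Give task $i$ prior weight proportional to $\exp\big(-\frac N2[D(t_i)-t_iD'(t_i)]\big)$.

Take $\epsilon\to0$ as in Step 3. The likelihood ratio contributed by the query input tends to one. The limiting log-weight of task $i$ at time $t$ is
$$-\frac N2\big[D(t_i)+(t-t_i)D'(t_i)\big]$$
plus a centered Gaussian variable of variance $O(N)$. Since $D$ is strictly concave, task $j$ dominates at $t=t_j$ as $N\to\infty$. Boundedness gives convergence in mean square.

**Part (c).** Take $\sigma=1$, $\Delta=\epsilon$ and $w^*=0$, and let $e_0,\dots,e_M$ be orthonormal. The prior has two parts. The first is uniform on $\{\epsilon e_1,\dots,\epsilon e_M\}$ and has unnormalized weight $1$. The second is the atom $\epsilon\sqrt{r_0}\,e_0$, with unnormalized weight $\exp(-n\epsilon^2(J-r_0)/2)$.

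Fix $k$ and let $M\to\infty$. Given the labels, the likelihoods of the $M$ tasks are bounded and i.i.d., with mean $\prod_{q\le k}\mathcal N(y_q\mid0,1+\epsilon^2)$. Their average converges almost surely to this mean. Their largest normalized weight tends to zero, so the posterior mean within this group tends to zero in norm.

By the law of large numbers, the log-likelihood ratio of this limiting group against the truth is $-k\epsilon^2J/2+o(k)$. That of the atom is $-k\epsilon^2r_0/2+o(k)$. At $k=\lfloor nt\rfloor$, the posterior log-odds of the atom are therefore
$$\tfrac12\,n(t-1)\epsilon^2(J-r_0)+o(n).$$
The risk in this limiting model tends to $0$ for $t<1$ and to $r_0$ for $t>1$. Finally, choose $M=M(n)$ so large that, for all $k\le n^2$, the risk is within $1/n$ of its limit as $M\to\infty$. $\square$
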